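# Convergence Rates of Convexification Without Branching for Optimizing over the Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson wrote the problem (P) of maximizing a linear function over the efficient set of a linear program with $p$ criteria as a program with infinitely many bilinear constraints, and he solved finite relaxations of it by branch and bound. We ask what happens if branching is omitted and the constraints are instead convexified $m$ at a time, in all possible ways, round after round. We assume a compact feasible region, a sufficiently large bound on the weights, and a positive initial gap. Let $r$ be the largest dimension of the image, in criterion space, of a face of optimal solutions. If the weights are projected out before convexifying, the gap after $k$ rounds has exact order $k^{-1/2}$ when $m\le r$, and it decreases at least geometrically when $m>r$. If the weights are retained, the gap is always $O(k^{-3/2})$. This order is exact when some face of optimal solutions is mapped onto a face of the outcome set of dimension at least $m$. For $m\ge p$, both procedures converge geometrically with a ratio bounded in terms of $p$ alone, so polynomially many rounds suffice on rational data. For every $m<p$, exponentially many rounds can be necessary.

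**Key words.** Global optimization, efficient set, multiple objective linear programming, sequential convexification, disjunctive cuts, rate of convergence.

## 1. Introduction

Let $X\subseteq R^n$ be a nonempty polytope, and let $C$ be a $p\times n$ matrix, $p\ge2$, whose rows are criteria to be maximized over $X$. We call $Cx$ the *outcome* of $x$, and $CX$ the *outcome set*.

DEFINITION 1.1. A point $x\in X$ is *efficient* if no $x'\in X$ satisfies $Cx'\ge Cx$ and $Cx'\ne Cx$.

Write $X_E$ for the set of efficient points. Given $d\in R^n$, problem (P) is

$$\theta=\max\langle d,x\rangle,\quad\text{subject to } x\in X_E .$$

This nonconvex problem goes back to Philip [19]; see [22] for a survey.

Let $e$ be the vector of ones and put $\Lambda=\{\lambda\in R^p\mid \lambda\ge e,\ \langle e,\lambda\rangle\le M\}$. When $M$ is large, the efficient points are exactly the maximizers over $X$ of the functions $\lambda^TCx$, $\lambda\in\Lambda$ [19]. Benson [4] used this to restate (P) as the problem (PI) of maximizing $\langle d,x\rangle$ over all $(x,\lambda)\in X\times\Lambda$ such that

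$$\lambda^TCx\ge\lambda^TC\hat x\quad\text{for all }\hat x\in X. \tag{1}$$

His algorithm, which follows the scheme of Blankenship and Falk [6], accumulates constraints from (1). It solves each resulting relaxation by convexifying the constraints separately and then branching.

The form (1) suggests a question that appears not to have been raised. *If one never branches, how many of the constraints (1) must be convexified together, and how quickly does the bound then approach $\theta$?* To make the answer independent of any selection rule, we allow every set of $m$ constraints in each round. We consider a *projected* procedure, which eliminates $\lambda$ before taking convex hulls, and a *weighted* procedure, which retains $\lambda$.

Call a nonempty face $\Phi$ of $X$ an *optimal face* if all of its points solve (P). Let $r$ be the largest value of $\dim C\Phi$ over optimal faces, so that $0\le r\le p-1$. Assume that $M$ is large enough and that the maximum of $\langle d,x\rangle$ over $X$ exceeds $\theta$. We prove that the gap after $k$ rounds behaves as follows.

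| | Projected procedure | Weighted procedure |
|---|---|---|
| $m\le r$ | $\Theta(k^{-1/2})$ | $O(k^{-3/2})$; exactly this order if some optimal face $\Phi$ with $\dim C\Phi\ge m$ is mapped onto a face of $CX$ |
| $m>r$ | $O(q^k)$ for some $q<1$ | $O(q^k)$ for some $q<1$ |
| $m\ge p$ | $O(\exp(-k/(24p^4)))$ | $O(\exp(-k/(24p^4)))$ |

The implied constants and $q$ depend on the problem. In the last row, the logarithm of the constant is polynomially bounded in the length of rational data. For each $m<p$, on the other hand, both procedures can need exponentially many rounds. Thus $p$ is the exact number of constraints that must be treated together to guarantee polynomially many rounds.

Convexifying one constraint after another is due to Balas [2], who showed that it is finite for facial disjunctive programs; see also [3]. Cook, Kannan and Schrijver [7] showed that the split closure of a mixed integer program need not converge finitely, and [8, 16] extend this to several disjunctions taken together. Convergence in the limit is proved for split cuts in [9, 18], and for certain cuts and relaxations of nonconvex sets in [5, 15]. Kojima and Takeda [14] bound from above the number of rounds of the relaxations in [15]. For problem (P), cutting plane methods were proposed in [10, 19]. The choice of points in the Blankenship–Falk scheme is studied in [21]. We know of no earlier result giving matching upper and lower rates, or a polynomial bound on the number of rounds, for convexifications of (1).

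Several of our tools are borrowed. The lower bounds follow a shrinking cap through the rounds, as in [7]. The splitting arguments are close in spirit to the game of Kohn and Serfaty [13] for motion by curvature. The geometric rates use the local norm of interior point theory [17] and a basis of maximum determinant, as in [1].

Section 2 defines the procedures, and Section 3 establishes the rates. Section 4 gives an example with exponentially many rounds, and Section 5 concludes. The $O(k^{-3/2})$ bound is proved in the Appendix.

## 2. The Convexification Procedures

Let $\theta_0=\max\{\langle d,x\rangle\mid x\in X\}$. Two assumptions are in force throughout.

- **(A1)** Every efficient point maximizes $\lambda^TCx$ over $X$ for some $\lambda\in\operatorname{int}\Lambda$.
- **(A2)** $\theta_0>\theta$.

If a value $M_0$ is large enough for the reformulation (PI), then every $M>M_0$ satisfies (A1), because a weight may be multiplied by a number slightly larger than one. Assumption (A2) is also made in [4].

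Put $t(x)=\langle d,x\rangle-\theta$ and $t_0=\theta_0-\theta$, and fix $x^+\in X$ with $t(x^+)=t_0$. Norms $|\cdot|$ are Euclidean, and strict inequalities between vectors hold in every component.

Let $F$ be the feasible region of (PI). For $S=(\hat x^1,\dots,\hat x^m)\in X^m$, define

$$B(S)=\{(x,\lambda)\in X\times\Lambda\mid\lambda^TCx\ge\lambda^TC\hat x^j,\ j=1,\dots,m\},$$

and let $D(S)$ be the projection of $B(S)$ onto the $x$-space. Thus $B(S)$ is the feasible region of Benson's relaxed problem with $m$ constraints.

**THE PROJECTED AND WEIGHTED PROCEDURES**

*Initialization.* Choose $m\ge1$. Set $X_0=X$ and $Z_0=X\times\Lambda$.

*Round $k+1$, $k\ge0$.* Set

$$X_{k+1}=\bigcap_{S\in X^m}\operatorname{conv}\,(X_k\cap D(S)),\qquad Z_{k+1}=\bigcap_{S\in X^m}\operatorname{conv}\,(Z_k\cap B(S)).$$

Both sequences consist of nested compact convex sets. Let $\theta_k$ and $\zeta_k$ be the maxima of $\langle d,x\rangle$ over $X_k$ and $Z_k$. By induction, $Z_k$ contains $F$, and the projection of $Z_k$ lies in $X_k$. Hence

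$$\theta\le\zeta_k\le\theta_k. \tag{2}$$

Since points may be repeated in $S$, neither bound increases when $m$ is increased.

REMARK 2.1. Subdivide $\Lambda$ into polytopes on which $\max_j\lambda^TC\hat x^j$ is linear. Membership in $D(S)$ can be tested using only their extreme points, so $D(S)$ is a finite union of polytopes. For a polytope $P$, the inequalities valid for $P\cap D(S)$ can therefore be generated by linear programming [2]. A method that adds such inequalities one after another has a bound of at least $\theta_k$ after $k$ of them. Conversely, every number above $\theta_k$ is certified by finitely many such inequalities arranged in $k$ rounds. This follows by induction and compactness, since taking convex hulls commutes with intersecting directed families of compact sets.

REMARK 2.2. The convex envelope constraints and linear underestimators of [4, Section 3] are each derived from a single constraint of (1). Recomputing them $k$ times over ever tighter enclosures, without branching, therefore gives a bound of at least $\zeta_k$ with $m=1$. The exact convex hull for one quadratic constraint over a polytope is described in [20].

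We next introduce a measure of inefficiency. Let $\nu^i=e+(M-p)e_i$, where $e_i$ is the $i$th unit vector. Let $G$ be the matrix with rows $(\nu^i)^TC/M$, $i=1,\dots,p$. For $x\in X$ define

$$\delta(x)=\max\{s\mid G\hat x\ge Gx+se\ \text{ for some }\hat x\in X\}.$$

Let $\delta_0$ be the least value of $\delta$ at an inefficient extreme point of $X$. Such a point exists by (A2). Put $\tau=t_0/\delta_0$.

LEMMA 2.1.

1. *The function $\delta$ is nonnegative, concave and piecewise linear, and it vanishes exactly on $X_E$. Moreover, $\delta(x)\le\max_{\hat x\in X}\lambda^TC(\hat x-x)$ for every $\lambda\in\Lambda$.*
2. *For all $x\in X$, $t(x)\le\tau\delta(x)$.*
3. *If $Gx<G\bar x$ for some $\bar x\in\operatorname{conv}S$, then $x\notin D(S)$.*
4. *Every face of $CX$ consisting of efficient outcomes is the set of maximizers of $\lambda^Ty$ over $CX$ for some $\lambda\in\operatorname{int}\Lambda$.*

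*Proof.* The extreme points of $\Lambda$ are $\nu^1,\dots,\nu^p$ and $e=\sum_i\nu^i/M$. Each $\lambda\in\Lambda$ therefore satisfies $\lambda^TC=\pi^TG$ for some $\pi\ge0$ with $\langle e,\pi\rangle=\langle e,\lambda\rangle\ge1$. This gives (3) and the inequality in (1).

By duality, $\delta(x)$ is the minimum of $\max_{\hat x\in X}\pi^TG(\hat x-x)$ over all $\pi\ge0$ with $\langle e,\pi\rangle=1$. For each such $\pi$, $M\pi^TG=\lambda^TC$ with $\lambda\in\Lambda$. The rest of (1) follows, using (A1).

For (2), write $x$ as a convex combination of extreme points, and let $\alpha$ be the total weight of the inefficient ones. Then $t(x)\le\alpha t_0$, and concavity gives $\delta(x)\ge\alpha\delta_0$.

For (4), take the weight that (A1) provides for a relative interior point of the face, and add a small multiple of a vector exposing the face. □

We shall also use Hoffman's theorem [11]. It states that the distance from a point to a nonempty set $\{z\mid Az\le b\}$ is at most a constant, depending only on $A$, times the largest violation of the inequalities at that point.

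## 3. Convergence Rates

### 3.1. UPPER BOUNDS FOR ARBITRARY $m$

THEOREM 3.1. *Let $\Delta$ be the diameter of $GX$. For all $m\ge1$ and $k\ge1$,*

$$\theta_k-\theta\le2\tau\Delta\,k^{-1/2}.$$

*Proof.* We may take $m=1$. Fix $y^0\in GX$ and put $\Psi(x)=2-|Gx-y^0|^2/\Delta^2$, so that $1\le\Psi\le2$ on $X$. Let $\eta_k\ge0$ be the maximum of $t/\Psi$ over $X_k$. Suppose that $\eta_{k+1}>0$ is attained at $x$, and choose $\hat x\in X$ with $G\hat x\ge Gx+\delta(x)e$.

The point $x$ is a convex combination of points $x'\in X_k\cap D(\hat x)$. By Lemma 2.1(3), each of them satisfies $|Gx'-Gx|\ge\delta(x)$. Averaging the inequalities $t(x')\le\eta_k\Psi(x')$ gives

$$t(x)\le\eta_k\left(\Psi(x)-\delta(x)^2/\Delta^2\right).$$

Now $\tau\delta(x)\ge t(x)=\eta_{k+1}\Psi(x)$ and $\Psi(x)\ge1$. With $a=\tau\Delta$, it follows that $\eta_{k+1}\le\eta_k(1-\eta_{k+1}^2/a^2)$. The factor in parentheses lies in $(0,1)$, so $\eta_{k+1}^{-2}\ge\eta_k^{-2}+a^{-2}$. Hence $\eta_k\le ak^{-1/2}$, and $\theta_k-\theta\le2\eta_k$. □

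Retaining the weights triples the exponent. The proof is in the Appendix.

THEOREM 3.2. *There is a constant $K_0$, depending on the problem, such that for all $m\ge1$ and $k\ge1$,*

$$\zeta_k-\theta\le K_0\,k^{-3/2}.$$

### 3.2. LOWER BOUNDS

Both exponents are attained. The reason is that, near an efficient face whose outcome has dimension at least $m$, any $m$ constraints remove only a thin slab.

THEOREM 3.3. *Let $\Phi$ be an optimal face with $\dim C\Phi\ge m$. There is a constant $K>0$ such that the following hold for all $k\ge1$.*

1. $\displaystyle\theta_k-\theta\ge\frac{t_0}{2}\min\Big\{\frac12,\ \frac1{12Kk^{1/2}}\Big\}.$
2. *If $C\Phi$ is a face of $CX$, then* $\displaystyle\ \zeta_k-\theta\ge\frac{t_0}{2}\min\Big\{\frac12,\ \frac1{96Kk^{3/2}}\Big\}.$

*Proof.* *Construction.* Let $x^\circ$ be a relative interior point of $\Phi$. By (A1), it maximizes $\lambda^{*T}Cx$ over $X$ for some $\lambda^*\in\operatorname{int}\Lambda$, and then so does every point of $\Phi$. Let $L\subseteq R^p$ be the subspace parallel to $C\Phi$. Choose a linear map $A$ from $L$ into the subspace parallel to $\Phi$ such that $CAw=w$. Take $\rho>0$ so small that

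$$x^\circ+\rho Aw\in\Phi\quad(w\in L,\ |w|\le2),\qquad\lambda^*+\mu\in\Lambda\quad(|\mu|\le\rho).$$

In case (2), we choose $\lambda^*$ by Lemma 2.1(4) so that it exposes $C\Phi$, and we require in addition that

$$(x^\circ+\rho Aw,\ \lambda^*+\mu)\in\operatorname{conv}F\qquad(|w|\le1,\ |\mu|\le\rho). \tag{3}$$

To see that this is possible, note that there is $\mu_0>0$ such that, for each $|\mu|\le\mu_0$, some $x_\mu\in\Phi$ satisfies $(x_\mu,\lambda^*+\mu)\in F$. Put $\omega=\rho/\mu_0$. The point in (3) equals

$$\omega\,(x_{\mu/\omega},\ \lambda^*+\mu/\omega)+(1-\omega)(x'',\lambda^*),$$

where $x''$ lies in the affine hull of $\Phi$ at distance $O(\rho)$ from $x^\circ$. For small $\rho$ we have $x''\in\Phi$, and (3) follows.

For $w\in L$ with $|w|\le1$, define

$$x(w,\eta)=x^\circ+\rho Aw+\eta(x^+-x^\circ),\qquad\psi(w)=1-|w|^2,$$

and consider the caps

$$T(\epsilon)=\{x(w,\eta)\mid |w|\le1,\ 0\le\eta\le\epsilon\psi(w)\}.$$

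Then $T(1/2)\subseteq X$ and $t(x(w,\eta))=\eta t_0$. Put

$$K=M\,|C(x^+-x^\circ)|/\rho^2. \tag{4}$$

Let $s$, $\beta$ and $\epsilon$ satisfy

$$0<s\le\tfrac14,\qquad0<\beta\le1,\qquad0<\epsilon\le\min\{\tfrac12,\ \beta s/(3K)\}. \tag{5}$$

*The slab.* Fix $S\in X^m$. Since $\dim L\ge m$, some unit vector $u\in L$ is orthogonal to all the differences $C(\hat x^j-\hat x^1)$. Thus $u^TC(\hat x^j-x^\circ)=\rho b$ for a number $b$ independent of $j$. For $\lambda=\lambda^*\pm\beta\rho u$ we have $|\lambda|\le M$, and the optimality of $\Phi$ for $\lambda^*$ gives

$$\lambda^TC(x(w,\eta)-\hat x^j)\ge\pm\beta\rho^2(\langle u,w\rangle-b)-\eta K\rho^2. \tag{6}$$

Call $w$ *clear* if $|\langle u,w\rangle-b|\ge s\psi(w)/3$. For clear $w$, give $\mu=\pm\rho u$ the sign of $\langle u,w\rangle-b$. By (5) and (6),

$$(x(w,\eta),\ \lambda^*+\beta\mu)\in B(S)\qquad\text{for }0\le\eta\le\epsilon\psi(w). \tag{7}$$

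If $w$ is not clear, put $w_\pm=w\pm s\psi(w)u$. Then

$$\psi(w_\pm)=\psi(w)\left(1\mp2s\langle u,w\rangle-s^2\psi(w)\right).$$

In particular, $0\le\psi(w_\pm)\le2\psi(w)$. Since $|\langle u,w_\pm\rangle-b|\ge2s\psi(w)/3$, both points $w_\pm$ are clear. Also,

$$\tfrac12\left(\psi(w_+)+\psi(w_-)\right)\ge(1-s^2)\psi(w). \tag{8}$$

*Proof of* (1). Take $\beta=1$, and suppose that $T(\epsilon)\subseteq X_j$. By (7), $X_j\cap D(S)$ contains the points of $T(\epsilon)$ with clear $w$. By (8), its convex hull contains $T((1-s^2)\epsilon)$. As $S$ is arbitrary, this smaller cap lies in $X_{j+1}$.

Now take $s=1/(4\sqrt k)$, and start with the largest $\epsilon$ allowed by (5). After $k$ rounds, $T(\epsilon/2)\subseteq X_k$, because $(1-s^2)^k\ge15/16$. Evaluating $t$ at $x(0,\epsilon/2)$ proves (1).

*Proof of* (2). Suppose that $T(\epsilon)\times\{\lambda^*\}\subseteq Z_j$, and put $H=\operatorname{conv}(Z_j\cap B(S))$. Both $Z_j$ and $H$ contain $\operatorname{conv}F$. For clear $w$ and $0\le\eta\le\epsilon\psi(w)$, the point

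$$z=(1-\beta)\,(x(w,\eta),\lambda^*)+\beta\,(x(w,0),\lambda^*+\mu)=(x(w,(1-\beta)\eta),\ \lambda^*+\beta\mu)$$

lies in $Z_j$ by (3), and in $B(S)$ by (7). Using (3) again,

$$\frac1{1+\beta}\,z+\frac\beta{1+\beta}\,(x(w,0),\lambda^*-\mu)=\Big(x\Big(w,\frac{1-\beta}{1+\beta}\,\eta\Big),\ \lambda^*\Big)\in H.$$

For $\beta<1/2$, this and (8) show that

$$T\big((1-2\beta)(1-s^2)\epsilon\big)\times\{\lambda^*\}\subseteq Z_{j+1}.$$

Take $s=1/(4\sqrt k)$ and $\beta=1/(8k)$, and again start with the largest admissible $\epsilon$. The product of the $k$ factors is at least $11/16$, which proves (2). □

REMARK 3.1. Suppose that distinct efficient points have distinct outcomes. Then $C$ is one-to-one on the set of maximizers of each weighted sum, so it maps every optimal face onto a face of $CX$. In this case the hypothesis of part (2) can be met whenever $m\le r$.

### 3.3. GEOMETRIC CONVERGENCE

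We now show that Theorem 3.3(1) describes the only obstruction to geometric convergence of the projected procedure. The following lemma converts the removal of a neighborhood into a contraction.

LEMMA 3.1. *Let $x\in X_{k+1}$, and let $L_1,\dots,L_N$ be affine functions that are positive at $x$. Define*

$$\Pi=(L_1\cdots L_N)^{1/(2N)},\qquad s_i(h)=\frac{L_i(x+h)-L_i(x)}{L_i(x)},\qquad\|h\|_x=|s(h)|.$$

*Let $0<c<1$ and $\eta\ge0$, and suppose that*

- *(a) $t(x+h)\le\eta\Pi(x+h)$ whenever $x+h\in X_k$ and $\|h\|_x\le c$;*
- *(b) for some $S\in X^m$, no point $x+h$ with $\|h\|_x<c$ lies in $D(S)$.*

*Then $t(x)\le\eta\,(1-c^2/(12N))\,\Pi(x)$.*

*Proof.* By (b), $x$ is a convex combination of points $x+h\in X_k$ with $\|h\|_x\ge c$. Replace each $h$ by $ch/\|h\|_x$, multiply its weight by $\|h\|_x$, and normalize the weights. Since $X_k$ is convex and contains $x$, this gives a combination of the same kind with $\|h\|_x=c$ throughout.

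For $|s|\le1$,

$$1+\frac s2-\sqrt{1+s}=\frac{s^2}{2(1+\sqrt{1+s})^2}\ge\frac{s^2}{12}.$$

The inequality of the arithmetic and geometric means therefore yields

$$\frac{\Pi(x+h)}{\Pi(x)}\le\frac1N\sum_i\sqrt{1+s_i(h)}\le1+\frac1{2N}\sum_is_i(h)-\frac{c^2}{12N}.$$

The linear terms average to zero, so averaging (a) completes the proof. □

THEOREM 3.4. *If $m>r$, there are constants $K_1$ and $q<1$, depending on the problem, such that $\theta_k-\theta\le K_1q^k$ for all $k$.*

*Proof.* Write $X=\{x\mid\ell_i(x)\ge0,\ i=1,\dots,N-1\}$ with $\ell_i$ affine. Put $L_i=\ell_i+t$ for $i<N$, and $L_N=t$. On $X^+=\{x\in X\mid t(x)>0\}$ we have $\Pi\ge\sqrt t$, and hence $t\le\sqrt{t_0}\,\Pi$.

It suffices to verify condition (b) at every $x\in X^+$ with a single constant $c$. Indeed, $\|h\|_x<1$ implies $t(x+h)>0$. Lemma 3.1 then gives, by induction,

$$t\le\sqrt{t_0}\,\big(1-c^2/(12N)\big)^k\,\Pi\quad\text{on }X_k\cap X^+.$$

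Fix $x\in X^+$ and put $\delta=\delta(x)>0$. The constants implied below do not depend on $x$.

*Step 1. Some optimal solution $x^*$ satisfies $|x-x^*|=O(\delta)$.* Subdivide $\{x'\in X\mid t(x')\ge0\}$ into finitely many polytopes on which $\delta(\cdot)$ is affine. Write $x$ as a convex combination of the extreme points of one of them. Those at which $\delta(\cdot)$ is positive have total weight $O(\delta)$.

If the other extreme points have positive total weight, let $x^*$ be their normalized combination. Then $\delta(x^*)=0$ and $t(x^*)\ge0$, so $x^*$ is optimal. Otherwise $\delta$ is bounded below by a positive constant, and any optimal solution will do.

*Step 2. The local ball is close to a set of low outcome dimension.* The smallest face of $X$ containing $x^*$ is an optimal face. It contains $x^*+E$, where

$$E=\{h\mid x^*\pm h\in X\}=\{h\mid|\langle\nabla\ell_i,h\rangle|\le\ell_i(x^*)\text{ for all }i\}.$$

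Hence $\dim GE\le r\le m-1$. If $\|h\|_x\le1$, then Step 1 and Lemma 2.1(2) give

$$|\langle\nabla\ell_i,h\rangle|\le\ell_i(x)+2t(x)\le\ell_i(x^*)+O(\delta).$$

By Hoffman's theorem, $h$ lies within distance $O(\delta)$ of $E$.

*Step 3. Choice of the constraints.* By John's theorem [12], a symmetric convex body in $R^j$ lies between a centered ellipsoid and its multiple by $\sqrt j$. A simplex inscribed in the ellipsoid contains its multiple by $1/j$. Consequently, there are $h^1,\dots,h^m\in E$ with

$$p^{-3/2}GE\subseteq\operatorname{conv}\{Gh^1,\dots,Gh^m\}.$$

This is trivial if $GE=\{0\}$.

Choose $\bar x\in X$ with $G\bar x\ge Gx+\delta e$, and put $\hat x^j=(1-\kappa)\bar x+\kappa(x^*+h^j)\in X$. By Step 1, a sufficiently small constant $\kappa>0$ ensures that

$$G\hat x^j\ge Gx+\kappa Gh^j+\tfrac12\delta e,\qquad j=1,\dots,m.$$

If $\|h\|_x<c$, Step 2 gives $h^*\in E$ with $Gh\le cGh^*+O(c\delta)e$. Choose $c\le\kappa p^{-3/2}$ so small that the last term is less than $\frac12\delta e$. Then $G(x+h)$ is strictly below a convex combination of the points $G\hat x^j$. Condition (b) follows from Lemma 2.1(3). □

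The ratio just obtained may be extremely close to one. With $p$ constraints at a time it can be bounded independently of the data.

THEOREM 3.5. *Let $m\ge p$, and let $R$ be the largest range of a component of $Gx$ over $X$. Then, for all $k\ge0$,*

$$\frac{\theta_k-\theta}{\theta_0-\theta}\le\frac{\sqrt2\,R}{\delta_0}\,\exp\Big(-\frac k{24p^4}\Big).$$

*For rational data, including $M$, the relative gap is at most $\epsilon$ after a number of rounds polynomial in the length of the data and $\log(1/\epsilon)$.*

*Proof.* Let $\underline y$ be the vector of componentwise minima of $Gx$ over $X$. Define the polytope

$$Q=\{y\in R^p\mid\underline y-Re\le y\le G\hat x\text{ for some }\hat x\in X\}.$$

Describe $Q$ by finitely many nonconstant affine inequalities $\ell_i\ge0$, including its $p$ lower bounds. For $x\in X$ put

$$\Psi(x)=\min_I\left(\frac{\prod_{i\in I}\ell_i(Gx)}{|\det(\nabla\ell_i)_{i\in I}|}\right)^{1/(2p)},$$

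where $I$ runs over the sets of $p$ indices with independent gradients.

Since $\delta(x)\le R$, the set $Q$ contains the cube $Gx+[-\delta(x),\delta(x)]^p$. Hence $\ell_i(Gx)\ge\delta(x)|\nabla\ell_i|$, and Hadamard's inequality gives $\Psi\ge\sqrt\delta$. Taking $I$ to consist of the lower bounds gives $\Psi\le\sqrt{2R}$. In particular, $t\le\tau\sqrt R\,\Psi$ on $X$. It remains to show that

$$t\le\eta\Psi\text{ on }X_k\quad\Longrightarrow\quad t\le\eta\Big(1-\frac1{24p^4}\Big)\Psi\text{ on }X_{k+1}. \tag{9}$$

Let $x\in X_{k+1}$ and $y=Gx$. We may assume that $\delta(x)>0$, since otherwise $t(x)\le0$. Put $a_i=\nabla\ell_i/\ell_i(y)$. A set $I$ attaining $\Psi(x)$ maximizes $|\det(a_i)_{i\in I}|$. By Cramer's rule, every $a_j$ is a combination of the $a_i$, $i\in I$, with coefficients in $[-1,1]$.

Give $R^p$ the Euclidean structure with norm $\|v\|^2=\sum_{i\in I}\langle a_i,v\rangle^2$. If $\|v\|\le p^{-1/2}$, then $|\langle a_j,v\rangle|\le1$ for all $j$, and so $y+v\in Q$.

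In this structure, let $\hat e=e/\|e\|$. Let $u^1,\dots,u^p$ be the vertices of a regular simplex in the orthogonal complement of $\hat e$, centered at $0$ and with circumradius one. Its inradius is $1/(p-1)$. With $\rho=(2p)^{-1/2}$, the points $y+\rho(\hat e+u^j)$ lie in $Q$. Thus there are $\hat x^j\in X$ such that

$$G\hat x^j\ge y+\rho(\hat e+u^j),\qquad j=1,\dots,p.$$

Suppose that $\|v\|<c=\rho/p$. The component of $v$ orthogonal to $\hat e$ lies in $\rho\operatorname{conv}\{u^j\}$, and its coefficient along $\hat e$ is less than $\rho$. Hence $y+v$ is strictly below a convex combination of the $G\hat x^j$.

By Lemma 2.1(3), condition (b) of Lemma 3.1 holds for the $p$ functions $L_i=\ell_i\circ G$, $i\in I$. Furthermore, $\Psi$ is bounded above on $X$ by a constant multiple of the corresponding $\Pi$, with equality at $x$. Since $c^2/(12p)=1/(24p^4)$, Lemma 3.1 proves (9).

Finally, $\delta_0$ is a positive optimal value of a linear program of polynomial length. Therefore $\log(R/\delta_0)$ is polynomially bounded. □

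REMARK 3.2. The algorithm of [4] generates constraints only from efficient extreme points. Every outcome is weakly dominated by a convex combination of the outcomes of at most $p$ such points. Each constraint of (1) is therefore implied by $p$ constraints of this special kind. Theorem 3.5 thus remains valid when $S$ is restricted to efficient extreme points, provided that $m\ge p^2$.

By (2), Theorems 3.4 and 3.5 also hold for $\zeta_k$. The last theorem shows that no fixed $m$ guarantees more than geometric convergence.

THEOREM 3.6. *Suppose that more than $m$ extreme points of $CX$ are outcomes of optimal solutions of* (P). *Then $\zeta_k-\theta\ge t_0q^k$ for some $q>0$ and all $k$.*

*Proof.* Let $x^0,\dots,x^m$ be optimal solutions whose outcomes are distinct extreme points of $CX$. By Lemma 2.1(4), choose $\lambda^i\in\Lambda$ exposing $Cx^i$. Let $z^i=(x^i,\lambda^i)\in F$, let $\bar z=(\bar x,\bar\lambda)$ be the mean of these points, and put $h=(x^+-\bar x,0)$. Then $\bar z+h\in Z_0$.

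Take disjoint open balls around the $m+1$ outcomes. For each $S$, one of these balls, say the $i$th, contains no $C\hat x^j$. The constraints of $S$ then hold at $z^i$ with a positive slack that is bounded below independently of $S$. Hence there is a fixed $\omega\in(0,1)$ such that $(1-\omega)z^i+\omega z\in B(S)$ for all $z\in Z_0$.

Suppose that $\bar z+\epsilon h\in Z_k$. Then $z'=(1-\omega)z^i+\omega(\bar z+\epsilon h)$ lies in $Z_k\cap B(S)$, and

$$\frac1{m+1}\Big(z'+(1-\omega)\sum_{j\ne i}z^j+m\omega\bar z\Big)=\bar z+\frac{\omega\epsilon}{m+1}\,h$$

lies in $\operatorname{conv}(Z_k\cap B(S))$. The right side does not depend on $S$, so it belongs to $Z_{k+1}$. Take $q=\omega/(m+1)$. □

## 4. A Small Example

Fix $p\ge2$, let $0<\gamma<1/p$, and take $M=p+1$. Consider the problem in which

- (a) $X=\{x\in R^{p+1}\mid x\ge0,\ x_1+\dots+x_{p+1}=1\}$;
- (b) $(Cx)_i=x_i+(1/p-\gamma)x_{p+1}$ for $i=1,\dots,p$;
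- (c) $\langle d,x\rangle=x_{p+1}$.

Distributing $x_{p+1}$ equally over the other coordinates increases every criterion by $\gamma x_{p+1}$. The sum of the criteria is $1-p\gamma x_{p+1}$. Hence $X_E$ is the face $\Phi=\{x\in X\mid x_{p+1}=0\}$, and $C\Phi$ is a face of $CX$. We have $\theta=0$, $\theta_0=1$ and $r=p-1$. Assumption (A1) holds with $\lambda^*=(1+1/(2p))e$.

If $m=p$, let $S$ consist of the extreme points of $\Phi$. Then $D(S)=\Phi$, and one round solves the problem.

If $m<p$, apply Theorem 3.3 with $x^\circ$ the barycenter of $\Phi$. The restriction of $C$ to $\Phi$ does not involve $\gamma$, and every weight in $\Lambda$ has a maximizer in $\Phi$. Thus $A$, $\mu_0$ and $\rho$ can be chosen independently of $\gamma$. Since $C(x^+-x^\circ)=-\gamma e$, formula (4) gives $K=O(\gamma)$. There is therefore a constant $c_p>0$ such that

$$\theta_k\ge\tfrac14\quad\text{for }k\le c_p\gamma^{-2},\qquad\qquad\zeta_k\ge\tfrac14\quad\text{for }k\le c_p\gamma^{-2/3}.$$

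For $\gamma=2^{-j}$ the data have length $O(j)$. Yet both procedures need $2^{\Omega(j)}$ rounds to close more than three quarters of the gap.

This behavior does not depend on ties in $d$. The sets $X_k$ and $Z_k$ do not involve $d$. Changing each entry of $d$ by at most $1/16$ can make the optimal solution unique, and it leaves a gap of at least $1/8$ for the same values of $k$.

## 5. Concluding Remarks

Under (A1) and (A2), convexifying the constraints (1) in groups of $m$, without branching, has the following properties.

1. The projected procedure has a gap of exact order $k^{-1/2}$ when $m\le r$. It converges at least geometrically when $m>r$.
2. The weighted procedure has a gap of order at most $k^{-3/2}$. This order is exact when an optimal face is mapped onto a face of $CX$ of dimension at least $m$.
3. Polynomially many rounds suffice on all rational instances when $m\ge p$. This fails for both procedures for every $m<p$.
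4. For every fixed $m$, neither procedure need terminate or converge faster than geometrically.

Two limitations should be noted. First, the upper bounds count rounds, and we do not bound the number of inequalities needed within a round. The lower bounds do apply to the number of inequalities, by Remark 2.1. Second, we have not determined the exact rate of the weighted procedure when $m\le r$ but no optimal face satisfies the hypothesis of Theorem 3.3(2). By Remark 3.1, this case arises only when distinct efficient points share an outcome.

## 6. Appendix: Proof of Theorem 3.2

We may take $m=1$. Let $V$ be the set of extreme points of $X$. Barycentric coordinates in a triangulation of $X$ without new vertices give Lipschitz functions $\alpha_v\ge0$, $v\in V$, such that

$$\sum_v\alpha_v(x)=1,\qquad\sum_v\alpha_v(x)v=x.$$

Fix $(x,\lambda)\in Z_0$ and $\sigma>0$. Choose $v^0\in V$ maximizing $\lambda^TCv$, and put

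$$a_v(\lambda')=\lambda'^TC(v^0-v),\qquad I=\{v\in V\mid a_v(\lambda)\le3\sigma\}.$$

Call $\lambda'\in\Lambda$ *regular* if

$$|a_v(\lambda')|\le5\sigma\quad(v\in I),\qquad a_v(\lambda')\ge\sigma\quad(v\notin I).$$

We shall use the constraint of (1) given by

$$\hat x=\sum_{v\in I}\alpha_v(x)v+\Big(\sum_{v\notin I}\alpha_v(x)\Big)v^0.$$

LEMMA 6.1. *There are constants $\sigma_0,c_1>0$, depending only on the problem, with the following property. If $\sigma\le\sigma_0$, $(x',\lambda')\in B(\hat x)$ and $\lambda'$ is regular, then*

$$t(x')\le c_1\sigma|x'-x|.$$

*Proof.* The inequality $\lambda'^TCx'\ge\lambda'^TC\hat x$ can be written as

$$\sum_{v\in V}\alpha_v(x')a_v(\lambda')\le\sum_{v\in I}\alpha_v(x)a_v(\lambda').$$

Therefore

$$\sum_{v\notin I}\alpha_v(x')a_v(\lambda')\le5\sigma\sum_{v\in I}|\alpha_v(x)-\alpha_v(x')|=O(\sigma|x'-x|). \tag{10}$$

Consider the linear system

$$\lambda''\in\Lambda,\qquad a_v(\lambda'')\ge0\quad(v\in V),\qquad a_v(\lambda'')=0\quad(v\in I).$$

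The point $\lambda'$ violates it by at most $5\sigma$. There are finitely many pairs $(v^0,I)$. For each pair whose system is inconsistent, the violation has a positive lower bound on the compact set $\Lambda$. Thus the present system is consistent if $\sigma_0$ is small enough.

By Hoffman's theorem, it has a solution $\lambda''$ with $|\lambda''-\lambda'|=O(\sigma)$. For $v\notin I$, regularity gives

$$a_v(\lambda'')\le a_v(\lambda')+O(\sigma)=O(a_v(\lambda')).$$

Since $v^0$ maximizes the weighted sum for $\lambda''$, Lemma 2.1(1) and (10) yield

$$\delta(x')\le\lambda''^TC(v^0-x')=\sum_{v\notin I}\alpha_v(x')a_v(\lambda'')=O(\sigma|x'-x|).$$

Lemma 2.1(2) completes the proof. □

Next, define the convex functions

$$f(a)=|a+\sigma|+|a-2\sigma|+|a-4\sigma|,\qquad\Xi(x',\lambda')=|x'|^2+\sum_{u,v\in V}f\big(\lambda'^TC(u-v)\big).$$

There is a constant $H$ such that $0\le\Xi\le H$ on $Z_0$ for all $\sigma\le\sigma_0$. We treat convex combinations as probability distributions with finite support.

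LEMMA 6.2. *If a random point $(x',\lambda')\in Z_0$ has mean $(x,\lambda)$, then*

$$\mathbf E\,\Xi(x',\lambda')-\Xi(x,\lambda)\ge\mathbf E|x'-x|^2+2\sigma\Pr(\lambda'\text{ is not regular}).$$

*Proof.* The term $|x'|^2$ contributes $\mathbf E|x'-x|^2$, and every other term contributes a nonnegative amount. If $a'$ has mean $a$, then

$$\mathbf E|a'-b|-|a-b|=\begin{cases}2\,\mathbf E(a'-b)^+,&a<b,\\ 2\,\mathbf E(b-a')^+,&a>b.\end{cases}$$

Apply this to $a'=a_v(\lambda')$. For $v\in I$, the mean lies in $[0,3\sigma]$. The terms with $b=4\sigma$ and $b=-\sigma$ together contribute at least $2\sigma\Pr(|a'|>5\sigma)$. For $v\notin I$, the mean exceeds $3\sigma$. The term with $b=2\sigma$ contributes at least $2\sigma\Pr(a'<\sigma)$. Summing over $v$ proves the lemma. □

*Proof of Theorem 3.2.* Suppose that $\zeta_{k_0}-\theta\le\epsilon$, where $0<\epsilon\le t_0$. Put

$$\sigma=\sigma_0(\epsilon/t_0)^{2/3},\qquad\Gamma=t+\frac\epsilon{8H}\,\Xi,\qquad\gamma_k=\max_{Z_k}\Gamma.$$

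Then $\zeta_k-\theta\le\gamma_k$, the sequence $\gamma_k$ is nonincreasing, and $\gamma_{k_0}\le9\epsilon/8$.

Assume that $\gamma_{k+1}\ge\epsilon/2$, and let $(x,\lambda)\in Z_{k+1}$ attain this value. Construct $\hat x$ as above. The point $(x,\lambda)$ is the mean of a random point $(x',\lambda')\in Z_k\cap B(\hat x)$. Since $t$ is affine,

$$\gamma_k-\gamma_{k+1}=\mathbf E\big[\gamma_k-\Gamma(x',\lambda')\big]+\frac\epsilon{8H}\big(\mathbf E\,\Xi(x',\lambda')-\Xi(x,\lambda)\big). \tag{11}$$

The quantity in square brackets is nonnegative. By Lemma 6.1, at least one of three events always occurs:

- (i) $\lambda'$ is not regular;
- (ii) $|x'-x|\ge\epsilon/(4c_1\sigma)$;
- (iii) $t(x')\le\epsilon/4$.

In event (iii), $\Gamma(x',\lambda')\le3\epsilon/8$, so the quantity in square brackets is at least $\epsilon/8$. Combining (11) with Lemma 6.2 gives

$$\gamma_k-\gamma_{k+1}\ge\frac\epsilon8\min\Big\{\frac{2\sigma}H,\ \frac1H\Big(\frac\epsilon{4c_1\sigma}\Big)^2,\ 1\Big\}\ge c_2\,\epsilon^{5/3},$$

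where $c_2>0$ depends only on the problem.

It follows that $\zeta_k-\theta\le\epsilon/2$ after $O(\epsilon^{-2/3})$ further rounds. Apply this in turn with $\epsilon=t_0,\ t_0/2,\ t_0/4,\dots$ and sum the resulting geometric series. The gap is then at most $2^{-j}t_0$ after $O(2^{2j/3})$ rounds, which proves the theorem. □
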